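# A Sharp Threshold for Size-Independent Learning of Data Prefetching in Vehicular Cloud Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Roadside access points (APs) serve passing vehicles with prefetched data, and the best prefetching decision depends on link success probabilities that are not known in advance. We study how many rounds of observation are needed to reach a fraction α of the optimal expected number of deliveries, in the worst case over networks and link probabilities. Routes and requests are known, links fail independently, and each round reveals one connectivity bit per AP. When computation is unrestricted, the answer changes at an explicit constant ρ ≈ 0.853. For α < ρ, a number of rounds that depends only on α suffices. For fixed α in (ρ, 1), Θ(log u) rounds are necessary and sufficient, where u is the number of data chunks. Neither bound depends on the number of APs or vehicles, on the storage size, or on how weak the links are. We also give a polynomial-time algorithm that attains the fraction (1 − 1/e)(1 − 1/√n) after n rounds. With no observations, the best fraction is Θ(1/√d) for routes of at most d APs.

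***Index Terms*—** Data prefetching, greedy algorithm, online learning, roadside access point, sample complexity, vehicular cloud system.

## I. Introduction

A vehicular cloud system (VCS) delivers data to moving vehicles through roadside APs. A vehicle is in range of an AP only briefly, so the data must be stored there beforehand. Storage is limited and wireless contacts may fail. Whether a second copy of a chunk along a route is worth its space therefore depends on link qualities, which the operator has to learn.

Kim, Lim, and Krishnamachari [1] formulated this problem and gave a bandit algorithm that converges to the optimal decision. For $w$ APs with storage size $b$, their regret bound over $N$ rounds contains terms of order $w^2\ln N$ and $w^3b$. This leaves open whether a large network must be observed for a long time before it can be used well.

To see the difficulty, consider a route that passes very many APs, each of which is rarely reachable. Together they may deliver most of the data. After a few rounds, however, almost none of them has been seen to work, and the useful ones cannot be told from the dead ones. A decision must still be made for each.

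In this paper, we show that good decisions are possible long before the individual links can be estimated. All guarantees hold in expectation, for independent links and one observed bit per AP per round. Our main result concerns the constant

$$\rho=\inf_{0<y\le 1,\;L>0}\ \frac{1-ye^{-L}}{1-ye^{-L/y}}\approx 0.853. \tag{1}$$

With unrestricted computation, every fraction of the optimum below $\rho$ can be learned in a number of rounds that is independent of the network. No fraction above $\rho$ can. Every fixed fraction in $(\rho,1)$ takes $\Theta(\log u)$ rounds for $u$ chunks, however many APs there are.

We also give a polynomial-time algorithm whose guarantee tends to $1-1/e$ at a rate independent of the network. A single round already gives it a constant fraction of the optimum, whereas no constant fraction is possible without observations.

Section II reviews related work. Section III gives the model and the main theorem. Section IV presents the algorithms, Section V proves the limits, and Section VI concludes.

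## II. Related Work

With known link probabilities, prefetching is a coverage problem under a partition matroid, as is the helper caching problem of [2]. The continuous greedy algorithm of Calinescu *et al.* [3] achieves the ratio $1-1/e$. In [4], Khot *et al.* proved that every larger constant ratio is NP-hard for dividing goods among players with coverage utilities. This is the special case of our problem with unit storage and reliable links.

With unknown probabilities, the problem is a combinatorial bandit. In [5], Chen *et al.* treated general nonlinear rewards, and the bounds were sharpened for probabilistic coverage in [6] and [7]. Online and stochastic versions of the greedy algorithm were analyzed in [8] and [9]. These guarantees are additive and grow polynomially with the size of the problem. The instance-dependent bounds among them are stronger than ours for a fixed network and a long horizon, but they do not give a learning time that is uniform over networks.

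Size-independent sample bounds are known in online selection. In [10], Korula and Pál priced a matching problem by running greedy on a sample. In [11], Dütting *et al.* obtained a constant ratio for submodular allocation from one sample per bidder. In [12], Cristi and Ziliotto showed that constantly many samples nearly attain the optimal single-choice prophet ratios. For decisions made without observations, Awerbuch *et al.* [13] proved polynomial lower bounds for client–server assignment, and Fujii [14] found a square-root gap in Bayesian submodular games. Section V-B is in the same spirit.

We borrow several techniques. Algorithm 1 is a sequential, sampled form of continuous greedy [3], [9]. Algorithm 2 learns dual prices as in Agrawal and Devanur [15]. A separation of significant from individually negligible variables also appears in [12]. Appendix C uses the potential argument of Frieze and Kannan [16]. A logarithmic dependence on the number of actions also occurs in the subsampling of dense constraint problems [17].

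Our setting adds three difficulties.

- The error must be small relative to the optimum, even when most APs are never observed to work.
- All APs commit to their contents before any link state of the current round is known.
- The benchmark is the exact optimum of a nonconvex problem, and we seek the exact fraction of it that can be learned.

## III. System Model

We use the model of [1]. There are $w$ APs and $u$ chunks, and each AP can store $b\ge1$ chunks. A *request* $r\in R$ is a vehicle–chunk pair. It has a chunk $j(r)$ and a route $S(r)$, which is an arbitrary set of APs. We assume the following.

- Requests and routes are known.
- In round $\tau$, AP $k$ is connected if $t_k(\tau)=1$. These bits are independent over APs and rounds, and $\mathbb E\,t_k(\tau)=\theta_k\in[0,1]$ is unknown.
- The bits of a round are revealed when it ends.

In [1], an AP is observed when it stores a chunk that a passing vehicle wants. Every AP that lies on a requested route can be given such a chunk without loss, so the last assumption is not a further restriction.

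A *placement* is a matrix $x\in[0,1]^{w\times u}$ with row sums at most $b$. It is implemented by letting each AP independently draw at most $b$ chunks with the marginals in its row. Put $x_{k,r}=x_{k,j(r)}$ if $k\in S(r)$, and $x_{k,r}=0$ otherwise. The expected number of served requests is

$$g(x)=\sum_{r}\Big[1-\prod_k(1-\theta_kx_{k,r})\Big].$$

Its maximum, $\mathrm{OPT}$, is attained by a binary placement.

A *bundle* is a set $a$ of at most $b$ chunks. Let $R_{k,a}=\{r: k\in S(r),\ j(r)\in a\}$. For weights $c\in[0,1]^R$, define

$$m_k(c)=\max_a\sum_{r\in R_{k,a}}c_r,\qquad W(c)=\sum_k\theta_k\,m_k(c).$$

Both are nondecreasing in $c$, and $\sum_rc_rx_{k,r}\le m_k(c)$ for every placement. Products and exponentials of vectors are taken coordinatewise.

A *learner* maps the network and the bits of $n$ rounds to a possibly random placement. The *learning time* $T(\alpha,u)$ is the least $n$ for which some learner achieves $\mathbb E\,g(x)\ge\alpha\,\mathrm{OPT}$ for every network with at most $u$ chunks, every $b$, and every $\theta$.

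**Theorem 1.** *Let $0<\varepsilon<1$ and $u\ge2$. The constants in (a) and (b) are absolute.*

*(a) $T(\rho-\varepsilon,u)=O(\varepsilon^{-6})$.*

*(b) $T(1-\varepsilon,u)=O(\varepsilon^{-10}\log u)$.*

*(c) For each $\alpha\in(\rho,1)$ there is $C_\alpha>0$ such that $T(\alpha,u)\ge C_\alpha\ln u$ for all sufficiently large $u$.*

The value in (1) is numerical, occurs near $(y,L)=(0.47,0.53)$, and is not used in the proofs. The choice $y=1/2$, $L=\ln2$ shows that $\rho\le6/7$. Also $\rho\ge1-1/e$, because the numerator is at least $1-e^{-(1-y+L)}$ and the denominator is at most $\min\{1,1-y+L\}$.

## IV. Proposed Data Prefetching Schemes

### A. Greedy Replay of the Observations

Algorithm 1 reads the recorded bits one at a time. An AP chooses its bundle before its own bit is read, and the bundle enters the placement whatever that bit is. Thus, an AP that was never connected still responds to what the other APs have been seen to deliver.

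**Algorithm 1** Greedy replay ($n$ rounds, step $0<s\le1/n$)

1. Set $x=0$, and $z_r=0$ for all $r$.
2. For $\tau=1,\dots,n$, and within each round for $k=1,\dots,w$:
   - Choose a bundle $a$ attaining $m_k(e^{-z})$.
   - Add $s$ to $x_{k,j}$ for all $j\in a$.
   - If $t_k(\tau)=1$, add $s$ to $z_r$ for all $r\in R_{k,a}$.
3. Return $x$ and $c=e^{-z}$.

Let $L_r=\sum_k\theta_kx_{k,r}$. The algorithm uses $c_r$ in place of the unknown $e^{-L_r}$. The following relative error bound is proved in Appendix A.

**Proposition 1.** *For every request $r$ and every random variable $Y\in[0,1]$, which may depend on the observations,*

$$\mathbb E\big[(e^{-L_r}-c_r)Y\big]\le\sqrt s\;\mathbb E\big[(1-e^{-L_r})+(1-Y)\big].$$

Let $c(\tau)$ be the vector $e^{-z}$ after round $\tau$, and put $\Phi_\tau=\sum_r(1-c_r(\tau))$. We have $\sum_r(1-e^{-L_r})\le g(x)$, so Proposition 1 with $Y=1$ gives

$$\mathbb E\,\Phi_n\le(1+\sqrt s)\,\mathbb E\,g(x). \tag{2}$$

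Put $\gamma=1-e^{-s}$. Step $(\tau,k)$ raises $\sum_r(1-e^{-z_r})$ by $t_k(\tau)\,\gamma\,m_k(e^{-z})$. The current vector $e^{-z}$ is independent of $t_k(\tau)$ and is at least $c(\tau)$. Hence

$$\mathbb E[\Phi_\tau-\Phi_{\tau-1}]\ge\gamma\,\mathbb E\,W(c(\tau)). \tag{3}$$

**Theorem 2.** *With $s=1/n$, Algorithm 1 uses polynomially many arithmetic operations and achieves*

$$\mathbb E\,g(x)\ \ge\ \frac{1-(2-e^{-1/n})^{-n}}{1+1/\sqrt n}\,\mathrm{OPT}\ \ge\ \Big(1-\frac1e\Big)\Big(1-\frac1{\sqrt n}\Big)\mathrm{OPT}.$$

*For $n=1$, the first fraction exceeds $0.19$.*

*Proof:* Let $x^*$ be optimal and let $c\in[0,1]^R$. Request $r$ is served with probability at most

$$\min\Big\{1,\sum_k\theta_kx^*_{k,r}\Big\}\le1-c_r+c_r\sum_k\theta_kx^*_{k,r}.$$

Summing with $c=c(\tau)$ gives $\mathrm{OPT}\le\Phi_\tau+W(c(\tau))$. By (3),

$$(1+\gamma)(\mathrm{OPT}-\mathbb E\,\Phi_\tau)\le\mathrm{OPT}-\mathbb E\,\Phi_{\tau-1}.$$

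Iterating this and using (2) proves the first bound. For the second, $\ln(1+\gamma)\ge s-s^2$ implies

$$1-(1+\gamma)^{-n}\ge1-e^{-(1-1/n)}\ge(1-1/e)(1-1/n).\qquad∎$$

If Algorithm 1 is rerun on the history before each round, the expected number of deliveries in $N$ rounds is at least $(1-1/e)(N-2\sqrt N)\,\mathrm{OPT}$. By [4], no polynomial-time learner can replace $1-1/e$ by a larger constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### B. Learning Up to the Threshold

Fix $\eta\le1/2$ with $1/\eta$ an integer, and put $\delta=\eta^2$. The learner works in stages, each of which uses fresh rounds.

*1) Reserving storage:* Run Algorithm 1 for $1/\eta$ rounds with $s=\eta^2$, and call its output $(x^0,c)$. The entries of $x^0$ are at most $\eta$, and its row sums are at most $\eta b$. The later stages choose a placement $x$, and the final output is the placement

$$x^{\rm out}=x^0+(1-\eta)x.$$

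The purpose of the reserve is to bound $W(c)$. Summing (3) and using $c(\tau)\ge c$, $\gamma\ge s/2$, and (2), we obtain

$$\mathbb E\,W(c)\le4\,\mathrm{OPT}/\eta. \tag{4}$$

All later errors are charged to $W(c)$, which avoids a union bound over the APs.

*2) Separating strong and weak APs:* Let $\hat\theta_k$ be the average of the next $\delta^{-3}$ bits of AP $k$. Call the AP *strong* if $\hat\theta_k\ge\delta$, and *weak* otherwise. Define

$$y_r(x)=\prod_{k\text{ strong}}(1-\hat\theta_kx_{k,r}),\qquad \ell_r(x)=\sum_{k\text{ weak}}\theta_kx_{k,r},$$

$$F(x)=\sum_rc_r\big[1-y_r(x)e^{-\ell_r(x)}\big].$$

Only $\ell_r$ involves unknown quantities. Let $F^*$ be the maximum of $F$ over placements that are binary on the strong APs.

**Proposition 2.** *Let $0\le\alpha\le1$ and $C\ge0$. Suppose that, conditionally on the first two stages, the later stages return $x$ with $\mathbb E\,F(x)\ge\alpha F^*-C\delta W(c)$. Then*

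$$\mathbb E\,g(x^{\rm out})\ge\big(\alpha-(4C+19)\eta\big)\mathrm{OPT}.$$

*Proof:* Put $\Phi=\sum_r(1-c_r)$ and $f(x)=\sum_rc_r[1-\prod_k(1-\theta_kx_{k,r})]$. Then $\Phi+f\ge g$ at every placement.

Let $Y_r=\prod_k(1-(1-\eta)\theta_kx_{k,r})$. Under $x^{\rm out}$, request $r$ fails with probability at most $e^{-L_r}Y_r$, where $L_r$ refers to $x^0$. Both $\sum_r(1-e^{-L_r})$ and $\sum_r(1-Y_r)$ are at most $\mathrm{OPT}$. Proposition 1 therefore gives

$$\mathbb E\,g(x^{\rm out})\ge\mathbb E\sum_r(1-c_rY_r)-2\eta\,\mathrm{OPT}\ge(1-\eta)\,\mathbb E[\Phi+f(x)]-2\eta\,\mathrm{OPT}. \tag{5}$$

The last step uses the concavity of $\lambda\mapsto f(\lambda x)$ on $[0,1]$.

Next, let $\xi_k=|\hat\theta_k-\theta_k|$, so that $\mathbb E\,\xi_k^2\le\delta^3\theta_k$. Comparing the products factor by factor shows that, at every placement,

$$|F-f|\le\Delta:=\sum_{k\text{ strong}}\xi_k\,m_k(c)+\sum_{k\text{ weak}}\tfrac12\theta_k^2\,m_k(c).$$

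If $k$ is strong, the arithmetic–geometric mean inequality gives $\xi_k\le\frac12(\delta\hat\theta_k+\xi_k^2/\delta^2)$. If $k$ is weak, then $\frac12\theta_k^2\le\frac12\theta_k(\delta+\xi_k)$. Each right side has mean at most $\delta\theta_k$, so $\mathbb E\,\Delta\le2\delta\,\mathbb E\,W(c)$.

Finally, $\Phi+F^*\ge\mathrm{OPT}-\Delta$. Hence

$$\mathbb E[\Phi+f(x)]\ge\alpha\,\mathrm{OPT}-2\,\mathbb E\,\Delta-C\delta\,\mathbb E\,W(c)\ge\big(\alpha-4(C+4)\eta\big)\mathrm{OPT}$$

by (4). Substitution in (5) completes the proof. ∎

*3) Learning prices:* The function $1-ye^{-\ell}$ is not concave. We replace it by the concave function

$$H(y,\ell)=1-ye^{-\ell/y},\qquad H(0,\ell)=1,$$

whose tangent planes are

$$B(z;y,\ell)=1-y(1+z)e^{-z}+\ell e^{-z},\qquad z\ge0.$$

The convexity of the exponential and the definition (1) give

$$B(z;y,\ell)\ \ge\ H(y,\ell)\ \ge\ 1-ye^{-\ell}\ \ge\ \rho H(y,\ell). \tag{6}$$

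The first inequality is an equality at $z=\ell/y$. The last one is the only place where the factor $\rho$ is lost.

**Algorithm 2** Price learning ($n=\delta^{-2}$ rounds, weights $c$)

1. Set $x=0$, and $z_r=0$ for all $r$.
2. For $\tau=1,\dots,n$:
   - *Weak phase.* For each weak AP $k$ in turn, choose a bundle $a$ attaining $m_k(ce^{-z})$, and add $1/n$ to $x_{k,j}$ for all $j\in a$. If $t_k(\tau)=1$, add $\delta$ to $z_r$ for all $r\in R_{k,a}$.
   - *Strong phase.* Choose a binary placement of the strong APs whose vector $y(\tau)$ maximizes $\sum_rc_r[1-y_r(1+z_r)e^{-z_r}]$. Multiply each $z_r$ by $1-\delta y_r(\tau)$.
3. Complete $x$ with the strong placement of a uniformly random round, and return it.

**Proposition 3.** *Algorithm 2 achieves $\mathbb E\,F(x)\ge\rho(1-3\delta)F^*-\delta W(c)$. If there are no strong APs, the factor $\rho$ can be omitted.*

The proof is in Appendix B.

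*Proof of Theorem 1(a):* Propositions 2 and 3 give the fraction $\rho-O(\eta)$. The three stages use $\eta^{-1}+\eta^{-6}+\eta^{-4}$ rounds. ∎

### C. Learning Beyond the Threshold

To avoid the factor $\rho$, we first select one strong placement and then learn the weak placement for it. The selection needs a uniform deviation bound, which is proved in Appendix C.

**Proposition 4.** *Let $A\le(u+1)^b$ be the number of bundles, and let $\tilde\theta_k$ be the average of $n\ge\delta^{-4}\ln(2A/\delta^2)$ fresh bits. Then*

$$\mathbb E\sup_{q\in[0,1]^R}\Big[\sum_{k\text{ weak}}(\tilde\theta_k-\theta_k)\,m_k(cq)-\delta\sum_rc_r(1-q_r)\Big]\le7\delta W(c).$$

*Proof of Theorem 1(b):* Assume first that $b\le2\eta^{-2}$. Run the first two stages of Section IV-B and condition on their outcome. Take $\tilde\theta$ as in Proposition 4, with the least admissible $n$. Let $\tilde\ell$ and $\tilde F$ be $\ell$ and $F$ with $\tilde\theta$ in place of $\theta$.

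Let $\tilde x$ maximize $\tilde F$ over placements that are binary on the strong APs. We keep its strong part and write $y=y(\tilde x)$. At a fixed maximizer of $F$, each $\tilde\ell_r$ has mean $\ell_r$ and variance at most $\ell_r/n$. A second-order expansion therefore gives

$$\mathbb E\,\tilde F(\tilde x)\ge F^*-W(c)/(2n). \tag{7}$$

Let $x^\circ$ maximize $F$ among placements with the same strong part as $\tilde x$, and put $q_r=y_re^{-\ell_r(x^\circ)}$. Then $F(x^\circ)=\sum_rc_r(1-q_r)$. First-order optimality of the weak part gives

$$\sum_rc_rq_r\,\ell_r(x^\circ)=\sum_{k\text{ weak}}\theta_k\,m_k(cq).$$

Since $1-y_re^{-\ell}$ is concave in $\ell$,

$$\tilde F(\tilde x)\le F(x^\circ)+\sum_rc_rq_r\big(\tilde\ell_r(\tilde x)-\ell_r(x^\circ)\big)\le F(x^\circ)+\sum_{k\text{ weak}}(\tilde\theta_k-\theta_k)\,m_k(cq).$$

With (7) and Proposition 4, this yields $(1+\delta)\,\mathbb E\,F(x^\circ)\ge F^*-8\delta W(c)$.

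For the fixed strong part, $F=\sum_rc_r(1-y_r)+\sum_rc_ry_r(1-e^{-\ell_r})$. Run Algorithm 2 on the weak APs alone, with weights $cy$ and fresh rounds. The second statement of Proposition 3 gives

$$\mathbb E\,F(x)\ge(1-3\delta)\,\mathbb E\,F(x^\circ)-\delta W(c)\ge(1-4\delta)F^*-9\delta W(c).$$

By Proposition 2, the fraction $1-O(\eta)$ is reached in $O(\eta^{-10}\log u)$ rounds.

Now let $b>2\eta^{-2}$. Assign the chunks independently and uniformly to $G=\lfloor b\eta^2\rfloor$ groups. Give each group $b'=\lfloor b/G\rfloor$ slots at every AP, so that $\eta^{-2}\le b'\le2\eta^{-2}$. The groups have disjoint requests, and we learn each one separately from the same observations.

It remains to bound the loss from this partition. Take an optimal binary placement, and discard uniformly chosen copies wherever a group exceeds $b'$ slots. For a given copy, the number of copies of its group at its AP has mean at most $b'+2$ and variance at most $b'+1$. The copy is thus discarded with probability at most $(2+\sqrt{b'+1})/b'\le4\eta$. Credit each served request to the lowest-numbered AP that delivers it. Surviving copies keep their credits, so the optima of the groups sum to at least $(1-4\eta)\mathrm{OPT}$ in expectation. ∎

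## V. Performance Limits

### A. Necessity of Logarithmic Observation Time

The following network has $u!$ natural ways to use its reliable APs. One of them complements the unreliable APs that actually work, and each round reveals only $O(u)$ bits about which one it is.

*Proof of Theorem 1(c):* Choose a rational $y\in(0,1)$, a number $L>0$, and $\kappa\in(0,1/2)$ such that

$$1-ye^{-L}+2L\kappa<\alpha\,(1-ye^{-L/y}). \tag{8}$$

*Network.* Let $b=1$ and $[u]=\{1,\dots,u\}$. There are $u$ reliable APs $i\in[u]$ with $\theta_i=1$, and one unreliable AP for each map $\pi:[u]\to[u]\cup\{*\}$.

Each chunk $j$ is requested by its own $V$ vehicles. These carry labels $\omega\in\{0,1\}^u$, with multiplicities chosen so that a uniformly random vehicle has independent coordinates and $\Pr(\omega_i=0)=y$. A vehicle with chunk $j$ and label $\omega$ passes

- reliable AP $i$ if and only if $\omega_i=1$;
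- unreliable AP $\pi$ if and only if $\pi(j)\ne*$ and $\omega_{\pi(j)}=0$.

*Link probabilities.* Let $P_0$ be the distribution of $\pi$ with independent coordinates, each taking every value in $[u]$ with probability $\kappa/u$. Let $\mu$ be a hidden uniformly random permutation of $[u]$. Define $P_\mu$ by drawing $\pi$ from $P_0$ and overwriting one uniformly chosen coordinate $j$ by $\mu(j)$. Equivalently,

$$P_\mu(\pi)=P_0(\pi)N_\mu(\pi)/\kappa,\qquad N_\mu(\pi)=|\{j:\pi(j)=\mu(j)\}|.$$

Put $\lambda_\pi=(uL/y)P_\mu(\pi)$ and $\theta_\pi=1-e^{-\lambda_\pi}$. Since $P_0(\pi)\le(1-\kappa)^u$, we have $\max_\pi\lambda_\pi\to0$ as $u\to\infty$.

*The optimum.* Store chunk $j$ at reliable AP $\mu(j)$. At each unreliable AP with $N_\mu(\pi)>0$, store a uniformly random $j$ with $\pi(j)=\mu(j)$. Then $\sum_\pi\lambda_\pi x_{\pi,j}=L/y$ for every $j$. A vehicle that wants $j$ and misses AP $\mu(j)$ passes every unreliable AP that may store $j$. Hence, uniformly in $\mu$,

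$$\mathrm{OPT}\ge uV\big(1-ye^{-L/y}-o(1)\big). \tag{9}$$

*An arbitrary binary placement.* We may assume that each reliable AP $i$ stores a chunk $\sigma(i)$. Put $I_j=\sigma^{-1}(j)$ and $Z=|\{j:\mu(j)\in I_j\}|$. Call $\pi$ *aligned* if $\pi(j)\in I_j$ for some $j$. Treating the overwritten coordinate separately gives

$$P_\mu(\text{aligned})\le Z/u+\kappa.$$

Let $\Lambda_j$ be the sum of $\lambda_\pi$ over the unreliable APs that store $j$, and let $\Lambda'_j$ be the part due to aligned APs. A fraction $y^{|I_j|}$ of the vehicles that want $j$ miss all of $I_j$. Among these vehicles, each unaligned AP is passed with probability at most $y$. By Jensen's inequality, the expected fraction of failed requests for $j$ is at least

$$y^{|I_j|}\exp(-y\Lambda_j-\Lambda'_j).$$

The averages over $j$ of $|I_j|$, $\Lambda_j$, and $\Lambda'_j$ are at most $1$, $L/y$, and $(L/y)(Z/u+\kappa)$, respectively. A second application of Jensen's inequality gives

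$$\frac{g(x)}{uV}\le1-y\,e^{-L-(L/y)(Z/u+\kappa)}\le1-ye^{-L}+L(Z/u+\kappa). \tag{10}$$

*Information in $n$ rounds.* Let $Q$ be the joint law of $\mu$, the observations, and the learner's random choices. Let $Q_0$ be the same law with $P_0$ in place of $P_\mu$.

The bit of AP $\pi$ is the indicator that a Poisson variable of mean $\lambda_\pi$ is positive. These means sum to $uL/y$ under both laws. The data processing inequality and $\mathbb E_{P_\mu}N_\mu\le1+\kappa$ give

$$\mathrm{KL}(Q\|Q_0)\le n\,\frac{uL}y\;\mathbb E_{P_\mu}\ln\frac{N_\mu}{\kappa}\le n\,\frac{uL}y\ln\Big(1+\frac1\kappa\Big).$$

Under $Q_0$, the map $\sigma$ is independent of $\mu$. Any $m$ given reliable APs all satisfy $\mu(\sigma(i))=i$ with probability at most $(u-m)!/u!$. Thus $\mathbb E_{Q_0}\binom Zm\le1/m!$, and the binomial expansion gives $\mathbb E_{Q_0}u^Z\le e^{u-1}$.

Apply the inequality $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^{\varphi}$ to $\varphi=Z\ln u$. This gives

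$$\frac{\mathbb E_QZ}{u}\le\frac{1+n(L/y)\ln(1+1/\kappa)}{\ln u}.$$

The right side is at most $\kappa$ when $u$ is large and $n\le C_\alpha\ln u$ for a suitable $C_\alpha>0$. By (8)–(10), some $\mu$ then has $\mathbb E\,g(x)<\alpha\,\mathrm{OPT}$. ∎

### B. Prefetching Without Observations

**Theorem 3.** *Suppose that every route has at most $d$ APs, and let $K=\lceil\sqrt d\,\rceil$. The best fraction of $\mathrm{OPT}$ that can be guaranteed with no observations lies between $(1-1/e)/(K+1)$ and $2/\sqrt d$.*

*Proof:* Let $J_k$ contain the $\min\{u,Kb\}$ chunks with the most requests passing AP $k$. Set $x_{k,j}=1/K$ for $j\in J_k$, and $x_{k,j}=0$ otherwise. Then $L_r=\sum_k\theta_kx_{k,r}\le d/K\le K$.

In an optimal binary placement, the copies inside the sets $J_k$ serve $r$ with probability at most $\min\{1,KL_r\}$. The other copies at AP $k$ are wanted by at most $1/K$ times as many requests as the chunks in $J_k$. Their total contribution is thus at most $\sum_rL_r$, and

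$$\mathrm{OPT}\le\sum_r\big(\min\{1,KL_r\}+L_r\big)\le(K+1)\sum_r\min\{1,L_r\}\le\frac{K+1}{1-1/e}\,g(x).$$

For the converse, take $b=1$, $K$ chunks, and the grid $[d]^K$ as the set of APs. Each line in direction $j$ is the route of one vehicle, which requests chunk $j$. Choose $j\in[K]$ and $h\in[d]$ uniformly. Let $\theta$ be $1$ on the APs whose $j$th coordinate is $h$, and $0$ elsewhere.

Storing $j$ everywhere gives $\mathrm{OPT}\ge d^{K-1}$. For any fixed placement, on average at most $d^{K-1}/K$ working APs store chunk $j$. Only $(K-1)d^{K-2}$ requests for other chunks meet a working AP. The fraction is therefore at most $1/K+(K-1)/d\le2/\sqrt d$. ∎

## VI. Conclusion

We have shown that the time needed to learn a good prefetching decision can be bounded independently of the number of APs. With independent links and one bit per AP per round, fractions of the optimum below $\rho$ take constantly many rounds, and fixed fractions in $(\rho,1)$ take $\Theta(\log u)$. Fractions below $1-1/e$ can be learned in constantly many rounds and in polynomial time.

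The learners for Theorem 1(a) and (b) search exhaustively over strong placements, and we have not optimized their dependence on $\varepsilon$. The network in Theorem 1(c) has size exponential in $u$. That lower bound also relies on one-bit feedback, whereas the upper bounds remain valid if more is observed. The learning time at $\alpha=\rho$ is left open.

## Appendix A: Error of Greedy Replay

We prove Proposition 1. Fix $r$ and number the steps of Algorithm 1 by $i=1,\dots,I$. Let $z_i$ and $L_i$ be the values of $z_r$ and $\sum_k\theta_kx_{k,r}$ after step $i$.

The value $L_i$ is determined before the $i$th bit is read. Thus $D_i=z_i-L_i$ is a martingale with $D_0=0$, and its $i$th increment has conditional variance at most $s(L_i-L_{i-1})$. Put $p_i=e^{-L_i}$ and $\beta_i=p_{i-1}-p_i$. Then $\beta_i\ge p_i(L_i-L_{i-1})$ and $\sum_i\beta_i=1-e^{-L_r}$.

For $m=1,2$, summation by parts gives

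$$p_ID_I^m+\sum_i\beta_iD_{i-1}^m=\sum_ip_i\,(D_i^m-D_{i-1}^m).$$

Write $\phi=\mathbb E[1-e^{-L_r}]$. Taking expectations, we obtain

$$\mathbb E\Big[p_ID_I+\sum_i\beta_iD_{i-1}\Big]=0,\qquad \mathbb E\Big[p_ID_I^2+\sum_i\beta_iD_{i-1}^2\Big]\le s\phi.$$

Convexity gives $e^{-L_r}-c_r\le p_ID_I$. By the first relation, and then by the Cauchy–Schwarz inequality with the second,

$$\mathbb E\big[(e^{-L_r}-c_r)Y\big]\le-\mathbb E\Big[\sum_i\beta_iD_{i-1}+p_I(1-Y)D_I\Big]\le\sqrt{\phi+\mathbb E(1-Y)}\,\sqrt{s\phi}.$$

The right side is at most $\sqrt s\,(\phi+\mathbb E(1-Y))$. ∎

## Appendix B: Analysis of Price Learning

We prove Proposition 3. Credit request $r$ with $e^{-z_r}$ whenever a weak step increases $z_r$, and with $1-y_r(\tau)(1+z_r)e^{-z_r}$ in each strong phase. In both cases, $z_r$ is the value before the update. Let $\Gamma_r$ be the total credit.

*Lower bound on the credit.* Let $z$ be the vector at the end of the weak phase of a round. Since $z$ only increases in that phase, weak AP $k$ generates $c$-weighted credit of at least $\theta_k\,\mathbb E\,m_k(ce^{-z})$ in expectation. Compare the choices in both phases with a placement $x^*$ attaining $F^*$. The round generates at least $\mathbb E\sum_rc_rB(z_r;y_r(x^*),\ell_r(x^*))$, which is at least $F^*$ by (6). Hence

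$$\mathbb E\sum_rc_r\Gamma_r\ge nF^*. \tag{11}$$

*Upper bound on the credit.* Fix $r$ and omit it from the notation. For any $\zeta\ge0$, put $p=e^{-\zeta}$ and $\Psi(z)=e^{-z}+pz$. A weak update changes $\Psi$ by

$$\delta p-(1-e^{-\delta})e^{-z}\le\delta\big[p-(1-\delta)e^{-z}\big].$$

Consider a strong update with $y=y_r(\tau)$. The power series of the exponential gives $e^{\delta yz}-1\le\delta yz+\delta^2(e^z-1-z)$. We also have $p(1+\zeta-z)\le e^{-z}$. The update therefore changes $\Psi$ by at most

$$\delta yz(e^{-z}-p)+\delta^2\big[1-(1+z)e^{-z}\big]\le\delta\Big[\big(1-y(1+\zeta)p\big)-(1-\delta)\big(1-y(1+z)e^{-z}\big)\Big].$$

Let $\bar y$ be the average of the $y_r(\tau)$, and let $\hat\ell$ be the number of weak updates divided by $n$. We have $\Psi(0)=1$ and $\Psi\ge p$. Summing all changes and using $n=\delta^{-2}$ gives

$$(1-\delta)\,\Gamma_r/n\le B(\zeta;\bar y,\hat\ell)+\delta(1-p).$$

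This holds on every sample path for every $\zeta$. Write $\ell=\ell_r(x)$ and $H_r=H(\bar y,\ell)$. Take $\zeta=\ell/\bar y$, or let $\zeta\to\infty$ if $\bar y=0$. Then $1-p\le H_r$, and with $D=\hat\ell-\ell$,

$$(1-\delta)\,\Gamma_r/n\le(1+\delta)H_r+pD.$$

Each bundle is chosen before its bit is read, so $D$ is a sum of martingale differences. Thus $\mathbb E\,D=0$ and $\mathbb E\,D^2\le\delta^2\,\mathbb E\,\ell$. It follows that

$$\mathbb E[pD]=\mathbb E[(p-1)D]\le\frac\delta2\,\mathbb E(1-p)^2+\frac{\mathbb E\,D^2}{2\delta}\le\frac\delta2\,\mathbb E[H_r+\ell].$$

Now sum over $r$ with weights $c_r$, and use (11) and $\sum_rc_r\ell_r(x)\le W(c)$. This gives

$$\mathbb E\sum_rc_rH_r\ge(1-3\delta)F^*-\delta W(c).$$

Averaged over the random round in step 3, $F(x)$ equals $\sum_rc_r(1-\bar y_re^{-\ell_r})$. By (6), this is at least $\rho\sum_rc_rH_r$. If there are no strong APs, then $\bar y_r=1$ and it equals $\sum_rc_rH_r$. ∎

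## Appendix C: Uniform Deviation Bound

We prove Proposition 4. By Jensen's inequality, the expectation does not decrease if each $\theta_k$ is replaced by the average of $n$ independent copies $t'_k(\tau)$ of the bits.

Condition on the set of pairs $(\tau,k)$ with $k$ weak, $m_k(c)>0$, and $t_k(\tau)\ne t'_k(\tau)$. List these pairs as $i=1,\dots,I$, with APs $k_i$, so that $M_i=m_{k_i}(c)$ is nonincreasing. The differences $\sigma_i$ of the two bits are independent uniform signs. Before conditioning, $\mathbb E\sum_iM_i\le2nW(c)$. Put $f_i(q)=m_{k_i}(cq)\in[0,M_i]$. We must bound $\sum_i\sigma_if_i(q)$.

*Encoding of $q$.* Start from the all-ones vector $p$ and process $i=1,\dots,I$. While some bundle $a$ satisfies

$$\Big|\sum_{r\in R_{k_i,a}}c_r(q_r-p_r)\Big|>\delta M_i,$$

move $p$ by $\delta$ on $R_{k_i,a}$ in the direction of the sign of this sum, clip it to $[0,1]^R$, and record the bundle and the sign. Let $v_i$ be the word recorded at index $i$, and let $p^i$ be the resulting vector. Then $p^i$ is determined by $v_1,\dots,v_i$, and $|f_i(q)-f_i(p^i)|\le\delta M_i$.

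Each move lowers $\sum_rc_r(q_r-p_r)^2$ by at least $2\delta^2M_i-\delta^2M_i$. Hence

$$\sum_i|v_i|\,M_i\le\delta^{-2}\sum_rc_r(1-q_r). \tag{12}$$

Define the cost $\chi(v)$ of a word by $e^{-\chi(v)}=(1-\delta^2)(\delta^2/2A)^{|v|}$. Then $\sum_ve^{-\chi(v)}=1$ and $\chi(v)\le2\delta^2+|v|\ln(2A/\delta^2)$.

*Union bound across scales.* Every sequence of words defines vectors $p^i$ through the same moves. For fixed $v_1,\dots,v_{i-1}$, let

$$U_i=\sup_{v_i,\dots,v_I}\ \sum_{h\ge i}\Big[\sigma_hf_h(p^h)-\frac{M_h\,\chi(v_h)}{\delta}-\frac{\delta M_h}2\Big],\qquad U_{I+1}=0.$$

We show by backward induction that $\mathbb E\,e^{\delta U_i/M_i}\le1$. For each fixed $v_i$, the variable $U_{i+1}$ is independent of $\sigma_i$ and satisfies $\mathbb E\,e^{\delta U_{i+1}/M_i}\le1$. This is trivial for $i=I$. For $i<I$, it follows from the induction hypothesis and Jensen's inequality, because $M_{i+1}\le M_i$. Moreover, $\mathbb E\,e^{\delta\sigma_if_i(p^i)/M_i}\le e^{\delta^2/2}$. Bounding the supremum over $v_i$ by a sum gives

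$$\mathbb E\,e^{\delta U_i/M_i}\le\sum_{v_i}e^{-\chi(v_i)}=1.$$

In particular, $\mathbb E\,U_1\le0$.

For every $q$, its encoding and (12) now give

$$\sum_i\sigma_if_i(q)\le U_1+\frac72\,\delta\sum_iM_i+\delta^{-3}\ln(2A/\delta^2)\sum_rc_r(1-q_r).$$

After division by $n$, the coefficient of the last sum is at most $\delta$. Move that term to the left, take the supremum over $q$, and take expectations. The result is at most $7\delta W(c)$. ∎
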